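\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\heta}{\hat\eta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\vol}{vol}

\title{Conditional Probability Estimation\\ without Norms, Margins, or a Known Link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that conditional probabilities can be estimated in polynomial time whenever they are a monotone function of a linear predictor on $\R^d$. The link may be unknown and discontinuous, the distribution is arbitrary, and no norm or margin enters the guarantee. For $L_1$ error $\eps$, the estimator uses $\tilde O(d/\eps^{11/2})$ examples, which is optimal in $d$ up to logarithms. Secondly, with no assumption on the labels, the same estimator competes with the best linear predictor of any norm under every convex classification loss at once. It also learns halfspaces with Massart noise from a sample of nearly linear size. The key step is a boosting procedure which repeatedly rescales a single sample while tracking how much it has revealed about each label.
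\end{abstract}

\section{Introduction}

A classifier is often asked how likely each label is. The usual way to answer is convex risk minimization: fit a linear predictor $w\cdot x$ under a convex loss, and pass it through the link function determined by that loss. \citet{TDS15} showed that this is well behaved even when no minimizer exists. The resulting probabilities converge to one model $\bar\eta$, and in finite dimension their convergence from samples obeys a bound in which $\|w\|$ does not appear. Their work leads to two questions.

\begin{description}
\item[(Q1)]
The model $\bar\eta$ depends on the loss, and need not be the truth. Suppose the true conditional probability does increase along some linear predictor, but through a link which is unknown and may jump. Convex risk minimization can then select a wrong direction even with unlimited data \citep{LS10}. Can the \emph{true} probabilities be found in polynomial time, still without any bound on norms?

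\item[(Q2)]
The bound of \citet{TDS15} concerns the one loss that was minimized. It also depends on a property of the distribution, its \emph{balance}, which can be arbitrarily small. Can an efficient procedure match the best linear predictor for all distributions and all convex losses, from a sample whose size is nearly proportional to the dimension?
\end{description}
We answer both questions positively, with the same estimator.

\paragraph{Main results.}
Let $\mu$ be a distribution on $\cX\times\{0,1\}$, where $\cX\subseteq\R^d$ is a Borel set. Write $\mu_\cX$ for its marginal and $\eta(x):=\Pr[Y=1\mid X=x]$. No moments are assumed.

Call $g:\cX\to[0,1]$ a \emph{monotone model} if every finite $F\subseteq\cX$ admits some $w\in\R^d$ with
\[
 g(x)<g(x')\quad\Longrightarrow\quad w\cdot x<w\cdot x'
 \qquad\text{for all }x,x'\in F .
\]
Every function $u(w\cdot x)$ with $u:\R\to[0,1]$ nondecreasing is a monotone model. So is every pointwise limit of such functions. Up to null sets, the class therefore includes the limits $\bar\eta$ of finite dimensional convex risk minimization, which may have no finite weight vector.

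Section~\ref{sec:estimator} defines a randomized estimator $\heta:\R^d\to[0,1]$ from an accuracy $\eps\in(0,1)$ and $n$ i.i.d.\ examples. Throughout, the sample size satisfies
\begin{equation}\label{eq:n}
 n\;\ge\;C\,\frac{d\,\ln^2(2d/\eps)}{\eps^{11/2}},
\end{equation}
where $C$ is a universal constant. The estimator is defined for all real inputs. On rational inputs, $\heta(x)$ is computed in time polynomial in the bit length of the sample and of $x$. Expectations below are over the sample and the estimator's random choices.

The first result answers \textbf{(Q1)}.

\begin{theorem}\label{thm:main}
Suppose $|\eta-g|\le\Delta$ on $\cX$ for some monotone model $g$. Then
\[
 \E\int|\heta-\eta|\,d\mu_\cX\;\le\;\eps+6\Delta .
\]
In particular, the error is at most $\eps$ whenever $\eta(x)=u(w\cdot x)$ for some $w\in\R^d$ and some nondecreasing $u$.
\end{theorem}

Thus monotone models are efficiently learnable in the distribution-free framework of \citet{KS94}. Noiseless halfspaces are monotone models, so $\Omega(d/\eps)$ examples are necessary even with unlimited computation \citep{EHKV89}. A version of the theorem holding with high probability is given in Section~\ref{sec:pf-main}.

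We know of no earlier polynomial-time guarantee for this class, at any polynomial sample size. The algorithms of \citet{Kalai04}, \citet{KS09} and \citet{KKKS11} need a Lipschitz link, and their bounds grow polynomially with its Lipschitz constant and with the size of $w\cdot x$. The agnostic guarantees of \citet{GGKS23} and \citet{HTY25} depend on similar quantities. \citet{WZDD25} allow discontinuous links, for Gaussian features. Least squares over all pairs $(u,w)$ has statistical guarantees \citep{BDJ19}, but is a nonconvex problem.

The estimate $\heta$ need not itself be a monotone model, and it is recomputed for each query point. At the price of a larger polynomial, one obtains an explicit weight vector and link.

\begin{corollary}\label{cor:proper}
Suppose $\eta$ is a monotone model. From $\mathrm{poly}(d/\eps)$ examples, one can compute in polynomial time a vector $\hat w$ and a nondecreasing step function $\hat u$ with $\E\int|\hat u(\hat w\cdot x)-\eta(x)|\,d\mu_\cX(x)\le\eps$.
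\end{corollary}

To address \textbf{(Q2)}, let a \emph{classification loss} be a convex nondecreasing $\ell:\R\to[0,\infty)$ with $\ell(0)>0$ and $\inf\ell=0$. Define
\[
 \cR_\ell(f):=\int\ell\bigl((1-2y)f(x)\bigr)\,d\mu(x,y),
 \qquad
 L_\ell(r):=\inf_{s\in\R}\bigl[r\ell(-s)+(1-r)\ell(s)\bigr].
\]
For $\alpha\in(0,1/2)$, let $\psi_{\ell,\alpha}(r)$ be a minimizer $s$ in the second formula, after $r$ has been clipped to $[\alpha,1-\alpha]$. This map turns a probability into a score, and does not depend on the data.

\begin{theorem}\label{thm:omni}
For every distribution $\mu$, classification loss $\ell$, and $\alpha\in(0,1/2)$,
\[
 \E\,\cR_\ell(\psi_{\ell,\alpha}\circ\heta)
 \;\le\;\inf_{h\text{ affine}}\cR_\ell(h)+L_\ell(\alpha)+\frac{\eps\,\ell(0)}{\alpha}.
\]
\end{theorem}

Since $L_\ell(\alpha)\to0$ as $\alpha\downarrow0$, the choice $\alpha=\sqrt\eps$ makes both error terms vanish with $\eps$, uniformly in $\mu$. For instance, $L_\ell(\alpha)$ is the binary entropy of $\alpha$ for the logistic loss, $2\alpha$ for the hinge loss, and $2\sqrt{\alpha(1-\alpha)}$ for the exponential loss. A predictor which serves many losses in this way is called an omnipredictor by \citet{GKRSW22}, whose guarantee is for bounded comparators and Lipschitz losses. For the logistic loss alone, \citet{QRZ24} obtain the faster assumption-free rate $O(d\ln(n)/n)$, with a procedure whose worst-case running time is exponential in $d$. We make no claim that the dependence on $\eps$ in \eqref{eq:n} is optimal.

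\paragraph{Illustrative example.}
Let $\cX=\{-1,0,1\}^d\setminus\{0\}$ and $w=(3^{-1},\dots,3^{-d})$, so that $w\cdot x$ has the sign of the first nonzero coordinate of $x$. Let $\eta$ be $3/4$ or $1/4$ according to this sign. Suppose the position and sign of that coordinate are uniformly distributed, the later coordinates are arbitrary, and the order of the coordinates is hidden from the learner.

A Lipschitz link for this $w$ has slope of order at least $3^d$. Moreover, most of $\int|w\cdot x|\,d\mu_\cX$ comes from an $O(1/d)$ fraction of the inputs, so correlation with $w\cdot x$ carries information about that fraction only. A method which moves from one scale to the next can need about $d$ stages, and drawing fresh examples for each stage costs about $d^2$ in total. Reusing one sample is delicate. When $n$ is nearly linear in $d$, a stage rests on only polylogarithmically many labels, and earlier stages may already have overfit them.

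\paragraph{Classification errors and label noise.}
Say that $\mu$ is a \emph{halfspace with Massart noise} $\gamma<1/2$ if there is an affine $h^\star$ with $\eta\ge1-\gamma$ where $h^\star\ge0$, and $\eta\le\gamma$ where $h^\star<0$. Here $\eta$ need not be a monotone model, yet thresholding $\heta$ still succeeds.

\begin{proposition}\label{prop:massart}
If $\mu$ is a halfspace with Massart noise $\gamma$, then the classifier $\one[\heta\ge1/2]$ has expected classification error at most $\gamma+\eps$.
\end{proposition}

Polynomial-time learners were given by \citet{BFKV98} for constant noise and by \citet{DGT19} for Massart noise. \citet{DKT21} removed the dependence of the sample size on bit length. Efficient statistical query algorithms cannot in general improve on the target $\gamma$ \citep{NT22}. Much smaller samples are known to suffice under a margin assumption \citep{DZ24,CKST24}, and \citet{DZ24} ask for an efficient learner with nearly optimal sample size when there is no margin. Proposition~\ref{prop:massart} gives the nearly optimal dependence on $d$, though not on $\eps$.

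\paragraph{Outline.}
Section~\ref{sec:decor} identifies a decorrelation property which forces correct probabilities, and builds an estimator which achieves it on the observed labels. Section~\ref{sec:gen} transfers the property to $\eta$, proves Theorem~\ref{thm:main}, and outlines the proof of Theorem~\ref{thm:omni}. The appendices contain all remaining proofs.

\paragraph{Basic notation.}
Set $N:=n+1$. A \emph{design} is a list $x_1,\dots,x_N$ of points of $\R^d$. Inner products and norms on $\R^N$ are unnormalized, and functions such as $\eta$ are identified with their vectors of values on the design. The parameters are
\begin{equation}\label{eq:params}
\begin{gathered}
 \kappa:=\bigl\lceil\sqrt{40/\eps}\,\bigr\rceil^{-2},\qquad
 \Lambda:=\bigl\lceil\ln(2N^2/\kappa)\bigr\rceil,\qquad
 \beta:=\frac{\Lambda}{\kappa},\\
 \theta:=\frac{\kappa^{7/2}}{8\Lambda^2},\qquad
 b:=\frac{\kappa^4}{24\Lambda^3},\qquad
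 T:=\Bigl\lfloor\frac{N\theta}{4\kappa^2}\Bigr\rfloor+1 .
\end{gathered}
\end{equation}
Note that $\eps/160\le\kappa\le\eps/40$. The constant in \eqref{eq:n} is chosen so that
\begin{equation}\label{eq:size}
 N\;\ge\;128\,(d+1)\Lambda^2\kappa^{-11/2}\;=\;\frac{16(d+1)}{\kappa^2\theta}.
\end{equation}

\section{Decorrelation: A route to the true conditional probabilities}
\label{sec:decor}

The dual constraint of \citet{TDS15} says that, under a suitable reweighting, the labels are uncorrelated with every linear predictor. We ask for decorrelation separately on each level set of the prediction. This idea appears in the regression graphs of \citet{Kalai04} and in multicalibration \citep{HKRR18,GHKRS23}. What is needed here is a form of it which is insensitive to scale.

\subsection{Warm-up: A single level set}

Suppose the prediction is a constant $r$, and $g$ increases with $w\cdot x$. If $g-r$ is uncorrelated with all affine functions, then $g$ has mean $r$ and zero covariance with $w\cdot x$, which forces $g=r$. The following quantitative version involves neither the slope of the link nor the size of $w$.

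\begin{lemma}\label{lem:assoc}
Let $\nu$ be a finitely supported probability measure on $\cX$, let $g$ be a monotone model, and let $r\in\R$. There is an affine $h$ with
\[
 \int|h|\,d\nu=1
 \qquad\text{and}\qquad
 \int(g-r)\,h\,d\nu\;\ge\;\frac15\int|g-r|\,d\nu .
\]
\end{lemma}

It therefore suffices to make the correlation with each $h$ small relative to the $L_1$ norm of $h$. Least squares can certify this. If $P$ is the orthogonal projection onto a subspace $V\subseteq\R^N$, then
\begin{equation}\label{eq:holder}
 |\ip{z}{t}|=|\ip{Pz}{t}|\le\|Pz\|_\infty\|t\|_1
 \qquad\text{for all }z\in\R^N,\ t\in V .
\end{equation}
The same inequality is used in the study of $\ell_1$ subspace embeddings \citep{Tal90,CP15}.

\subsection{Balancing an arbitrary design}

The left side of \eqref{eq:holder} cannot be estimated from noisy labels if $t$ is concentrated on a few coordinates. This is the kind of degeneracy measured by the balance of \citet{TDS15}. We remove it by reweighting a small number of points, without looking at the labels.

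For a set $B$ of indices and weights $\omega\in[0,1]^B$, define
\[
 V(B,\omega):=\bigl\{(\omega_i\,h(x_i))_{i\in B}: h\text{ affine}\bigr\}.
\]
The \emph{leverage} $\lev_i$ is the $i$th diagonal entry of the orthogonal projection onto this space.

\begin{lemma}\label{lem:balance}
Given points $(x_i)_{i\in B}$ and $\theta\in(0,1)$, a deterministic procedure finds $\omega\in[0,1]^B$ such that every leverage is at most $\theta$, and all but at most $8(d+1)/\theta$ of the weights equal $1$. It terminates on all real inputs, and runs in polynomial time on rational inputs.
\end{lemma}

The existence of such weights, and the idea of repeatedly shrinking a point of large leverage, are due to \citet{CLMMPS15}. Appendix~\ref{app:decor} gives a version which terminates. Balancing plays the part that outlier removal and the Forster transform play in \citet{BFKV98} and \citet{DKT21}.

\subsection{The estimator}\label{sec:estimator}

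We first describe a procedure which takes a design and labels $y\in\{0,1\}^N$, and returns a prediction for each of the $N$ points. Its state consists of predictions $p\in[0,1]^N$ and \emph{charges} $c\in[0,\infty)^N$. The state and the design determine the following objects.
\begin{itemize}
\item The rounded predictions are $q_i:=\kappa\lfloor p_i/\kappa\rfloor$.
\item Index $i$ is \emph{active} if $c_i<b$, and \emph{retired} otherwise. The active indices are partitioned into \emph{cells} according to the value of $q_i$.
\item The weights $\omega\in[0,1]^N$ are given by Lemma~\ref{lem:balance} on each cell, and are zero at retired indices.
\item The space $V\subseteq\R^N$ is the direct sum of the spaces $V(B,\omega)$ over the cells $B$, with zeros at retired indices. The orthogonal projection onto $V$ is $P$, and its $j$th column is $P_j$.
\end{itemize}
Since $P$ is a block diagonal projection whose diagonal entries are at most $\theta$,
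\begin{equation}\label{eq:P}
 \|P_j\|_2^2=P_{jj}\le\theta
 \qquad\text{and}\qquad
 |P_{ij}|\le\theta .
\end{equation}

\paragraph{The procedure.}
Start from $p_i=1/2$ and $c_i=0$ for all $i$. Repeat the following for at most $T$ rounds.
\begin{enumerate}
\item There are $2N+1$ actions. For $j\le N$ and $s\in\{-1,+1\}$, the \emph{move} $a=(j,s)$ has direction $v_a:=sP_j$ and score $\ip{v_a}{y-p}$. The action \emph{stop} has direction $0$ and score $2\kappa$.
\item Draw an action $a$ with probability proportional to $\exp(\beta\cdot\mathrm{score}(a))$. If it is \emph{stop}, end the procedure.
\item Replace $p$ by $p+(\kappa/\theta)v_a$, clipped coordinatewise to $[0,1]$. Add $(v_a)_i^2$ to each $c_i$. Recompute $q$, the cells, $\omega$, $V$ and $P$.
\end{enumerate}
The output is $q$. The \emph{transcript} is the sequence of actions drawn. The labels enter only through the probabilities in step~2, so every state is a function of the design and the actions drawn so far. From now on, $p,c,q,\omega,V,P$ refer to the final state unless a round is specified.

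\begin{lemma}\label{lem:run}
For every design and every $y\in\{0,1\}^N$, the following hold.
\begin{enumerate}
\item[\textup{(i)}] Every charge is at most $2b$, and $\sum_i(1-\omega_i)\le2\kappa N$.
\item[\textup{(ii)}] With probability at least $1-\kappa$, there is $\xi\in\R^N$ with $\|\xi\|_\infty\le4\kappa$ such that $y-q-\xi$ is orthogonal to $V$.
\end{enumerate}
\end{lemma}

\paragraph{Prediction at a new point.}
To compute $\heta(x)$, insert $x$ with the placeholder label $0$ at a uniformly random position $I\in\{1,\dots,N\}$ in the list of $n$ examples. Run the procedure, and return $q_I$. The same position and random numbers are used for every $x$, so that $\heta$ is a function.

On rational inputs, each $P$ has polynomial bit length, since it depends only on the design and on outputs of Lemma~\ref{lem:balance}. The state is built from at most $T\le N$ columns of such matrices, so the running time is polynomial. The analysis assumes exact sampling in step~2. Sampling to within total variation $\kappa/T$ changes the law of $\heta(x)$ by at most $\kappa$, and all the final bounds leave room for this.

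\section{Generalization via active and retired points}\label{sec:gen}

Lemma~\ref{lem:run} gives decorrelation from the observed labels, whereas Lemma~\ref{lem:assoc} needs decorrelation from $\eta$. The difficulty is that $V$ was chosen using those labels. A vector of $V$ may be supported on about $1/\theta$ points, and so a union bound over all transcripts is far too costly.

\paragraph{Preliminaries.}
Instead, we show that the transcript says little about any one label. Changing $y_i$ alters the score of action $a$ by $\pm(v_a)_i$, so $c_i$ measures how much has been revealed about $y_i$. A round can charge one point as much as $\theta^2$. However, by \eqref{eq:P} it charges all the points together at most $\theta$, which is why few points retire.

Fix the design, and let $Q_y$ be the law of the transcript under labels $y$.

\begin{lemma}\label{lem:stable}
If $y,y'\in\{0,1\}^N$ differ in one coordinate, then
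\[
 Q_y\bigl(\{\tau: Q_y(\tau)>e^{\kappa}Q_{y'}(\tau)\}\bigr)\le e^{-\Lambda}.
\]
\end{lemma}

This is differential privacy with respect to the labels. Step~2 is the exponential mechanism of \citet{MT07}. That privacy permits the reuse of a sample is due to \citet{DFHPRR15} and \citet{BNSSSU16}, and was applied to multicalibration by \citet{HKRR18}. Charging each point only for the rounds that involve it follows \citet{GLMRT10} and \citet{FZ21}. Here it matters that the charges are functions of the transcript. A retired point can then be left out of the \emph{balancing} without revealing anything more, so no direction of $V$ rests on overused labels.

\begin{corollary}\label{cor:transfer}
\begin{enumerate}
\item[\textup{(i)}] Fix a design in $\cX$, and let the labels be independent with $\E y_i=\eta(x_i)$. Let $t$ be any function of the transcript satisfying $t\in V$ and $\|t\|_1\le N$. Then $\E\ip{\eta-q}{t}\le6\kappa N$.
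\item[\textup{(ii)}] For every measurable $F$ with values in $[0,1]$,
\[
 \E\int F\bigl(x,y,\heta(x)\bigr)\,d\mu(x,y)\;\le\;\E\,\frac1N\sum_{i=1}^NF(x_i,y_i,q_i)+2\kappa ,
\]
where on the right the procedure is run on $N$ i.i.d.\ examples.
\end{enumerate}
\end{corollary}

The vector $t$ in part (i) is used only in the analysis. It may depend on the design and on $\eta$ in any way.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}

Run the procedure on $N$ i.i.d.\ examples, and condition on the design. Consider a cell $B$ with rounded prediction $r$ and total weight $W_B:=\sum_{i\in B}\omega_i>0$. Apply Lemma~\ref{lem:assoc} to $g$, $r$ and the measure
\begin{equation}\label{eq:nuB}
 \nu_B:=\frac1{W_B}\sum_{i\in B}\omega_i\,\delta_{x_i},
\end{equation}
and call the resulting function $h_B$. Put $t_i:=\omega_ih_B(x_i)$ on these cells, and $t_i:=0$ elsewhere. Then $t\in V$ is a function of the transcript, $\|t\|_1=\sum_BW_B\le N$, and
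\[
 \sum_i\omega_i|g_i-q_i|\;\le\;5\ip{g-q}{t}\;\le\;5\ip{\eta-q}{t}+5\Delta N .
\]
By Lemma~\ref{lem:run}(i) and Corollary~\ref{cor:transfer}(i),
\[
 \E\sum_i|\eta_i-q_i|
 \;\le\;2\kappa N+\Delta N+\E\sum_i\omega_i|g_i-q_i|
 \;\le\;(32\kappa+6\Delta)N .
\]
Average over the design and apply Corollary~\ref{cor:transfer}(ii) with $F(x,y,r)=|\eta(x)-r|$. The expected error of $\heta$ is at most $34\kappa+6\Delta\le\eps+6\Delta$. \qed

\medskip
For a bound with high probability, put $\eps':=\eps+6\Delta$ and take the pointwise median of an odd number $k$ of independent copies of $\heta$. By the inequalities of Markov and Hoeffding, with probability at least $1-e^{-k/32}$, at least $3k/4$ copies have $L_1$ error at most $8\eps'$. At every $x$, at least $k/4$ of these copies err by as much as the median does. Hence the median has $L_1$ error at most $32\eps'$.

\subsection{Proof outline for Theorem~\ref{thm:omni}}

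Consider a cell whose prediction is not close to $0$ or $1$. On this cell, the vector $y-q-\xi$ of Lemma~\ref{lem:run} is positive at positive examples and negative at negative ones. Its orthogonality to $V$ thus gives a slight reweighting under which the two classes have exactly the same mean. By Jensen's inequality, no affine predictor then does much better than a constant, whatever its norm. This use of Jensen's inequality follows \citet{GKRSW22}; the exact equality of the means is what removes norms and Lipschitz constants. Cells with predictions close to $0$ or $1$ contribute the term $L_\ell(\alpha)$. The details are in Appendix~\ref{app:gen}.

\appendix

\section{Proofs from Section~\ref{sec:decor}}\label{app:decor}

\begin{proof}[Proof of Lemma~\ref{lem:assoc}]
All sets and integrals are over the support of $\nu$. Put
\[
 \bar g:=\int g\,d\nu,\qquad A:=\int|g-\bar g|\,d\nu,\qquad \delta:=|\bar g-r| ,
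\]
so that $\int|g-r|\,d\nu\le A+\delta$. If $\delta\ge A/4$, then one of the constants $h=\pm1$ gives $\int(g-r)h\,d\nu=\delta\ge(A+\delta)/5$.

Now suppose $\delta<A/4$, so that $g$ is not constant. Choose $w$ such that $g$ is a nondecreasing function of $S(x):=w\cdot x$ on the support, and let $m$ be a median of $S$. We claim that for $s\ge m$, the set $E:=\{S>s\}$ satisfies
\begin{equation}\label{eq:tail}
 \int_E(g-\bar g)\,d\nu\;\ge\;\frac A2\,\nu(E).
\end{equation}
Assume $E$ is nonempty, and let $U:=\{g>\bar g\}$. Then
\[
 \int_U(g-\bar g)\,d\nu=\int_{U^c}(\bar g-g)\,d\nu=\frac A2 .
\]
Both $E$ and $U$ are upper level sets of $S$, so one contains the other.
\begin{itemize}
\item If $E\subseteq U$, the average of $g-\bar g$ over $E$ is at least its average over $U$, which is at least $A/2$.
\item If $U\subseteq E$, the average of $\bar g-g$ over $E^c$ is at least its average over $U^c$, which is at least $A/2$. Hence $\int_E(g-\bar g)\,d\nu=\int_{E^c}(\bar g-g)\,d\nu\ge(A/2)\nu(E^c)$, and $\nu(E^c)\ge1/2\ge\nu(E)$.
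\end{itemize}
This proves \eqref{eq:tail}. Integrate it over $s\ge m$, and add the corresponding inequality for $(-g,-S,-m)$. The result is
\[
 \int(g-\bar g)(S-m)\,d\nu\;\ge\;\frac A2\int|S-m|\,d\nu .
\]
The last integral is positive because $S$ is not constant. For $h:=(S-m)/\int|S-m|\,d\nu$, we obtain
\[
 \int(g-r)h\,d\nu\;\ge\;\frac A2-\delta\;>\;\frac A4\;>\;\frac{A+\delta}5 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Let $z_i:=(x_i,1)\in\R^{d+1}$, and write $\rk(S)$ for the rank of $\{z_i:i\in S\}$. The procedure keeps a set $S$, initially $B$, outside which the weights are zero. It runs in phases. A phase begins by setting $\omega=1$ on $S$, and repeats the following steps.
\begin{enumerate}
\item[(a)] If every leverage is at most $\theta$, return $\omega$. Otherwise, halve the weight of the first index whose leverage exceeds $\theta$.
\item[(b)] Examine the nonempty sets of the form $G=\{i\in S:\omega_i\le s\}$ with $s<1$. If one satisfies $\rk(S)-\rk(S\setminus G)\ge\theta|G|/8$, remove the smallest such $G$ from $S$ and begin a new phase.
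\end{enumerate}

\emph{Few weights change.}
For $i\in S$,
\[
 \lev_i=\max_h\frac{\omega_i^2h(x_i)^2}{\sum_{j\in S}\omega_j^2h(x_j)^2},
\]
where $h$ ranges over affine functions which do not vanish on all of $S$. Thus halving $\omega_i$ divides $\lev_i$ by at most $4$, and decreases no other leverage. Throughout a phase, therefore,
\begin{equation}\label{eq:invariant}
 i\in S\ \text{ and }\ \omega_i<1\quad\Longrightarrow\quad\lev_i\ge\theta/4 .
\end{equation}
The leverages sum to $\rk(S)$. On return, at most $4\rk(S)/\theta$ indices of $S$ have weight below $1$. By (b), $|B\setminus S|\le8(\rk(B)-\rk(S))/\theta$. The total is at most $8(d+1)/\theta$.

\emph{Termination.}
Each removal lowers the rank, so there are at most $d+2$ phases. A phase with $S=\emptyset$ returns at once. Fix a phase with $m:=|S|\ge1$. Call $I\subseteq S$ a basis if $(z_i)_{i\in I}$ is a basis of the span of $(z_i)_{i\in S}$, and let $\vol(I)>0$ be its Gram determinant. Draw a basis with probability proportional to $\vol(I)\prod_{i\in I}\omega_i^2$. By the Cauchy--Binet formula, $\Pr[i\in I]=\lev_i$.

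Let $\Gamma$ be the largest ratio $\vol(I)/\vol(I')$ of two bases, and let $J$ be the least integer with $4^J\ge8m2^m\Gamma/\theta$. Suppose the phase has made $m^2J$ halvings. Some weight is then at most $2^{-mJ}$. Sort the number $1$ together with the $m$ weights; two consecutive values have ratio at least $2^J$. Hence there is $s<1$ such that $G:=\{i\in S:\omega_i\le s\}$ is nonempty and every weight in $S\setminus G$ is at least $2^Js$.

Put $k:=\rk(S)-\rk(S\setminus G)$. If a basis $I$ has $|I\cap G|>k$, then $|I\setminus G|<\rk(S\setminus G)$. So some $z_j$ with $j\in S\setminus G$ lies outside the span of $(z_i)_{i\in I\setminus G}$, and $j$ can be exchanged for an element of $I\cap G$ to give another basis. The exchange multiplies the probability by at least $4^J/\Gamma$. Thus $I$ has probability at most $\Gamma4^{-J}$. There are at most $2^m$ bases, and so \eqref{eq:invariant} gives
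\[
 \frac{\theta|G|}4\;\le\;\sum_{i\in G}\lev_i\;=\;\E|I\cap G|
 \;\le\;k+m2^m\Gamma4^{-J}\;\le\;k+\frac\theta8 .
\]
Hence $k\ge\theta|G|/8$, and step (b) ends the phase.

Each phase therefore has at most $m^2J$ halvings. On rational inputs, $\ln\Gamma$ and $J$ are polynomial in the input length. The weights are then powers of $2$ with polynomially bounded exponents, and each step is a polynomial-time computation in linear algebra.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:run}]
Since $\theta\le\kappa^2$ and $N\ge2$, we have $T\le N$. By \eqref{eq:size}, $N\theta\ge4\kappa^2$, so also $T\le N\theta/(2\kappa^2)$.

(i) By \eqref{eq:P}, a round adds at most $\theta^2\le b$ to any charge. It adds nothing to the charge of a retired index, since the corresponding row of $P$ is zero. So $c_i\le2b$.

Again by \eqref{eq:P}, $\sum_ic_i\le T\theta$. The number of retired indices is thus at most
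\[
 \frac{T\theta}{b}\;\le\;\frac{N\theta^2}{2\kappa^2b}\;=\;\frac{3\kappa N}{16\Lambda}\;\le\;\kappa N .
\]
There are at most $2/\kappa$ cells. By Lemma~\ref{lem:balance} and \eqref{eq:size}, at most $16(d+1)/(\kappa\theta)\le\kappa N$ active indices have weight below $1$.

(ii) In any round, an action whose score is more than $\kappa$ below the largest score has probability at most $e^{-\beta\kappa}=e^{-\Lambda}$. The probability that such an action is ever drawn is at most $2NTe^{-\Lambda}\le\kappa$. Suppose none is drawn.

Since \emph{stop} has score $2\kappa$, every move drawn has score at least $\kappa$. Clipping does not increase the distance to $y$. So a move with direction $v$ decreases $\|y-p\|_2^2$ by at least
\[
 \frac{2\kappa}\theta\ip{v}{y-p}-\frac{\kappa^2}{\theta^2}\|v\|_2^2\;\ge\;\frac{\kappa^2}\theta .
\]
Initially $\|y-p\|_2^2=N/4<T\kappa^2/\theta$, so \emph{stop} is drawn within $T$ rounds. At that time every score is at most $3\kappa$. The scores of the moves are the entries of $\pm P(y-p)$, so $\|P(y-p)\|_\infty\le3\kappa$.

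Set $\xi:=P(y-p)+(p-q)$. Then $\|\xi\|_\infty\le4\kappa$, and $y-q-\xi=(y-p)-P(y-p)$ is orthogonal to $V$.
\end{proof}

\section{Proofs from Section~\ref{sec:gen}}\label{app:gen}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $y$ and $y'$ differ at index $i$, and put $\lambda:=2\beta\ge1$. Fix the actions drawn before some round. They determine the state and the directions $v_a$ in that round, under either label vector. Let $\pi$ and $\pi'$ be the laws of the next action under $y$ and $y'$. With $Z(a):=\beta(y_i'-y_i)(v_a)_i$,
\[
 \pi'(a)=\frac{\pi(a)\,e^{Z(a)}}{\E_\pi e^{Z}},
 \qquad
 |\lambda Z(a)|\le2\beta^2\theta=\frac{\kappa^{3/2}}4\le\frac14 .
\]
For $|s|\le1/4$ we have
\[
 e^{s}\le1+s+s^2
 \qquad\text{and}\qquad
 e^{-s-3s^2}\le1-s-s^2 .
\]
The second inequality follows from $\ln(1-z)\ge-z-z^2$ for $|z|\le1/2$, applied to $z=s+s^2$, for which $z^2\le2s^2$. Consequently,
\begin{align*}
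 \E_\pi\Bigl[(\pi/\pi')^{\lambda}e^{-3\lambda^2Z^2}\Bigr]
 &=\bigl(\E_\pi e^Z\bigr)^\lambda\;\E_\pi e^{-\lambda Z-3\lambda^2Z^2}\\
 &\le\exp\bigl(\lambda\E_\pi Z+\lambda\E_\pi Z^2\bigr)\,
      \exp\bigl(-\lambda\E_\pi Z-\lambda^2\E_\pi Z^2\bigr)\;\le\;1 .
\end{align*}
The product of the bracketed factors over the rounds therefore has expectation at most $1$ under $Q_y$. Along any transcript, the values $Z^2$ sum to $\beta^2c_i$, which is at most $2\beta^2b$ by Lemma~\ref{lem:run}(i). Hence
\[
 \E_{Q_y}\bigl[(Q_y/Q_{y'})^\lambda\bigr]\le\exp(6\lambda^2\beta^2b)=\exp(24\beta^4b)=e^{\Lambda}.
\]
Since $\lambda\kappa=2\Lambda$, Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
(i) On the event of Lemma~\ref{lem:run}(ii), $\ip{y-q}{t}=\ip{\xi}{t}\le4\kappa N$. Off that event, $\ip{y-q}{t}\le N$. So $\E\ip{y-q}{t}\le5\kappa N$, and it remains to show $|\E\ip{y-\eta}{t}|\le\kappa N$.

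Fix $i$, and condition on all labels other than $y_i$. Write $\E'$ for the conditional expectation, and $Q^0,Q^1$ for the laws of the transcript when $y_i=0,1$. Then
\[
 \E'\bigl[(y_i-\eta_i)t_i\bigr]=\eta_i(1-\eta_i)\sum_\tau\bigl(Q^1(\tau)-Q^0(\tau)\bigr)\,t_i(\tau).
\]
At every transcript,
\[
 |Q^1-Q^0|\le(e^\kappa-1)\min\{Q^0,Q^1\}+Q^1\one[Q^1>e^\kappa Q^0]+Q^0\one[Q^0>e^\kappa Q^1].
\]
Here $e^\kappa-1\le2\kappa$, and the minimum is at most the conditional law $\eta_iQ^1+(1-\eta_i)Q^0$ of the transcript. Using $|t_i|\le N$ and Lemma~\ref{lem:stable},
\[
 \bigl|\E'[(y_i-\eta_i)t_i]\bigr|\le\tfrac14\bigl(2\kappa\,\E'|t_i|+2Ne^{-\Lambda}\bigr).
\]
Take expectations and sum over $i$. Since $\|t\|_1\le N$ and $2N^2e^{-\Lambda}\le\kappa$, the total is at most $(2\kappa N+\kappa)/4\le\kappa N$.

(ii) If $y$ and $y'$ differ in one coordinate, Lemma~\ref{lem:stable} bounds the total variation distance of their transcripts by
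\[
 \sum_\tau\bigl(Q_y(\tau)-Q_{y'}(\tau)\bigr)_+\le(1-e^{-\kappa})+e^{-\Lambda}\le2\kappa .
\]
Insert a fresh example $(X,Y)$ at the position $I$ used by $\heta$. The resulting list is i.i.d.\ and independent of $I$. Running the procedure on it therefore gives
\[
 \E F(x_I,y_I,q_I)=\E\frac1N\sum_iF(x_i,y_i,q_i).
\]
The run which defines $\heta(X)$ has the same design, and its labels differ at most at $I$. Given the list and $I$, the output is the same function of the transcript in both runs. So the expectation of $F$ changes by at most $2\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:omni}]
Abbreviate $\psi:=\psi_{\ell,\alpha}$, $L:=L_\ell$, $M:=\ell(0)/\alpha$ and $\rho:=4\kappa$. The minimizers defining $\psi$ exist because $\ell(s)\to\infty$ as $s\to\infty$. Comparison with $s=0$ shows that $L\le\ell(0)$ and $\ell(\pm\psi(r))\le M$ for all $r$.

Fix an affine $h$. Run the procedure on $N$ i.i.d.\ examples, and suppose the event of Lemma~\ref{lem:run}(ii) holds. Consider a cell $B$ with rounded prediction $r$ and total weight $W>0$. We show that
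\begin{equation}\label{eq:cell}
 \sum_{i\in B}\omega_i\,\ell\bigl((1-2y_i)\psi(r)\bigr)
 \;\le\;\sum_{i\in B}\omega_i\,\ell\bigl((1-2y_i)h(x_i)\bigr)+W\bigl(L(\alpha)+4\rho M\bigr).
\end{equation}
Let $W_1:=\sum_{i\in B}\omega_iy_i$. Orthogonality to the vector of $V$ given by the constant function on $B$ yields $|W_1-rW|\le\rho W$. So the left side of \eqref{eq:cell} is at most $W(\Phi+\rho M)$, where
\[
 \Phi:=r\,\ell(-\psi(r))+(1-r)\,\ell(\psi(r)).
\]

\emph{Extreme cells.}
Suppose $r<\alpha$. Then $s:=\psi(r)$ attains $L(\alpha)$, and $\ell(-s)\ge\ell(s)$, since otherwise $-s$ would do strictly better. Hence $\Phi\le L(\alpha)$, which gives \eqref{eq:cell}. The case $r>1-\alpha$ is symmetric, as $L(1-\alpha)=L(\alpha)$.

\emph{Other cells.}
Suppose $r\in[\alpha,1-\alpha]$, so that $\Phi=L(r)$. Put $\zeta:=\rho/\alpha$. Since $\zeta L(r)\le\rho M$, it suffices to prove
\begin{equation}\label{eq:jensen}
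 \sum_{i\in B}\omega_i\,\ell\bigl((1-2y_i)h(x_i)\bigr)\;\ge\;(1-3\zeta)\,W L(r).
\end{equation}
This is trivial unless $\zeta<1/3$, which we assume. For $i\in B$, put $m_i:=(2y_i-1)(y_i-r-\xi_i)$. Then $m_i$ lies between $(1\pm\zeta)(1-r)$ if $y_i=1$, and between $(1\pm\zeta)r$ if $y_i=0$. Orthogonality to the vectors given on $B$ by the functions $1$ and $h$ provides numbers $D$ and $s$ with
\[
 \sum_{y_i=1}\omega_im_i=\sum_{y_i=0}\omega_im_i=D,
 \qquad
 \sum_{y_i=1}\omega_im_ih(x_i)=\sum_{y_i=0}\omega_im_ih(x_i)=Ds ,
\]
where the sums are over $i\in B$. Moreover,
\[
 D\ge(1-\zeta)(1-r)W_1\ge(1-\zeta)^2r(1-r)W>0 .
\]
Apply the upper bounds on $m_i$, and then Jensen's inequality within each class. The left side of \eqref{eq:jensen} is at least
\[
 \frac{D\,\ell(-s)}{(1+\zeta)(1-r)}+\frac{D\,\ell(s)}{(1+\zeta)r}
 \;\ge\;\frac{(1-\zeta)^2}{1+\zeta}\,W\bigl[r\ell(-s)+(1-r)\ell(s)\bigr]
 \;\ge\;(1-3\zeta)\,WL(r).
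\]

\emph{Conclusion.}
Sum \eqref{eq:cell} over the cells. On the right, replacing each $\omega_i$ by $1$ can only increase the sum. On the left, it adds at most $2\kappa NM$ by Lemma~\ref{lem:run}(i). The failure event of Lemma~\ref{lem:run}(ii) contributes at most $\kappa NM$ in expectation. Hence
\[
 \E\frac1N\sum_i\ell\bigl((1-2y_i)\psi(q_i)\bigr)\le\cR_\ell(h)+L(\alpha)+19\kappa M .
\]
Corollary~\ref{cor:transfer}(ii), applied to $F(x,y,r)=\ell((1-2y)\psi(r))/M$, adds $2\kappa M$. Finally $21\kappa\le\eps$, and $h$ was arbitrary.
\end{proof}

\section{Proof of Proposition~\ref{prop:massart}}

Run the procedure on $N$ i.i.d.\ examples, and condition on the design. Add a small positive constant to $h^\star$, so that at each design point either $h^\star>0$ and $\eta\ge1-\gamma$, or $h^\star<0$ and $\eta\le\gamma$.

Consider a cell $B$ with rounded prediction $r$ and positive weight, and let $\nu_B$ be as in \eqref{eq:nuB}. Put $m:=\min\{r,1-r\}$. Let $\sigma_B:=1$ if $r<1/2$, and $\sigma_B:=-1$ otherwise. Define
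\[
 F(x,r):=\eta(x)\one[r<1/2]+(1-\eta(x))\one[r\ge1/2],
\]
which is the probability of misclassifying $x$. Then
\[
 \int F(x,r)\,d\nu_B(x)=m+\int(\eta-r)\,\sigma_B\,d\nu_B .
\]
If $m\le\gamma$, set $h_B:=0$. If $m>\gamma$, set $h_B:=h^\star/\int|h^\star|\,d\nu_B$; in this case $(\eta-r)h_B\ge(m-\gamma)|h_B|$ at every design point. In both cases $m\le\gamma+\int(\eta-r)h_B\,d\nu_B$.

Put $t_i:=\omega_i(h_B(x_i)+\sigma_B)/2$ on these cells, and $t_i:=0$ elsewhere. Then $t\in V$ is a function of the transcript and $\|t\|_1\le N$. Summing over the cells and using Lemma~\ref{lem:run}(i),
\[
 \sum_iF(x_i,q_i)\le\gamma N+2\ip{\eta-q}{t}+2\kappa N .
\]
By the two parts of Corollary~\ref{cor:transfer}, the expected classification error is at most $\gamma+12\kappa+2\kappa+2\kappa\le\gamma+\eps$. \qed

\section{Proof of Corollary~\ref{cor:proper}}

The idea, as in \citet{KL93}, is to make errors so rare that a small fresh sample contains none.

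We use the following form of the Vapnik--Chervonenkis inequality \citep[Chapters 3 and 4]{DL01}. For a class of sets of VC dimension $k$, the expected largest deviation between the true measure and the empirical measure of $m$ i.i.d.\ points is at most $C_0\sqrt{k/m}$, where $C_0$ is universal. Closed halfspaces, together with $\emptyset$ and $\R^d$, have VC dimension $d+1$. So do their symmetric differences with any fixed set.

Put $\zeta:=\eps/5$ and $m:=\lceil C_0^2(d+1)/\zeta^2\rceil$. Build $\heta$ with accuracy $\zeta^2/m$. Draw fresh points $x_1,\dots,x_m$ from $\mu_\cX$, and compute $r_j:=\heta(x_j)$. Use linear programming to find $\hat w$ with
\[
 \hat w\cdot(x_i-x_j)\ge1\qquad\text{whenever }r_i>r_j+2\zeta .
\]
Set $\hat u(s):=\max\{r_i:\hat w\cdot x_i\le s\}$, where the maximum of the empty set is $0$. If the program is infeasible, set $\hat w:=0$ and $\hat u:=0$. Write $f(x):=\hat u(\hat w\cdot x)$.

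By Theorem~\ref{thm:main} and Markov's inequality, with probability at least $1-\zeta$ we have $|r_j-\eta(x_j)|\le\zeta$ for all $j$. On this event, $r_i>r_j+2\zeta$ implies $\eta(x_i)>\eta(x_j)$. Since $\eta$ is a monotone model, the program is then feasible. Any solution has the property that $\hat w\cdot x_i\le\hat w\cdot x_j$ implies $r_i\le r_j+2\zeta$, and so $r_j\le f(x_j)\le r_j+2\zeta$. Including the failure event,
\[
 \E\frac1m\sum_{j=1}^m|f(x_j)-\eta(x_j)|\le4\zeta .
\]

Finally, $|f-\eta|$ is the integral over $s\in[0,1]$ of the indicator of $\{f>s\}\,\triangle\,\{\eta>s\}$. Each set $\{f>s\}$ is a closed halfspace, $\emptyset$ or $\R^d$. Applying the Vapnik--Chervonenkis inequality for each $s$ and integrating gives
\[
 \E\int|f-\eta|\,d\mu_\cX\le4\zeta+\zeta=\eps . \qquad\qed
\]

\end{document}
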